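# The Limits of Critical Sets in Vapnik-Chervonenkis Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vayatis proposed to measure effective VC dimensions by importance sampling, with the distribution twisted at the critical sets of the model class. We determine how far this protocol can be improved when the deviation is fixed and the sample size $n$ grows. Our lower bounds apply to every importance sampler that draws the points in order using $w$ internal states, which includes mixtures and state-dependent schemes. In VC dimension $V$, the worst-case number of runs $M$ has $\log M$ of order $nw^{-1/V}$, up to an additive $O(\log n)$. A compact family with a *single* critical set comes within any diverging factor of this order. For families with regular bracketing, the original estimator, run between $n$ and polynomially many times, reports the dimension $1/2$ in the limit, whatever the true exponent. For the Smirnov statistic, the order of $\log M$ is $\sqrt n/w$, again up to $O(\log n)$, and we find the exact constant for mixtures of a fixed number of i.i.d. laws.

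## 1 Introduction

The probability that some set of a VC class deviates from its mean by more than $\epsilon$ is an exponential term times a factor of polynomial size [16, 18]. Vayatis [17] attributed the exponential term to the *critical sets*, whose own deviation is the most likely. He proposed to estimate the remaining factor by twisting the distribution at each critical set, and to read an effective VC dimension from its exponent. In this paper we give lower bounds for this simulation protocol and for a wide range of refinements of it.

Mixtures of twists go back to Sadowsky and Bucklew [13]. Omitting a dominating point can ruin the variance [10] and cause underestimation [2]. Bai, Huang, Lam and Zhao [3] showed, in finite dimension, that the most significant points nevertheless suffice with a subexponential number of runs. Limits on finite mixtures of twists were obtained under variance criteria by Glasserman and Juneja [9] for sums, and by Song and Fellouris [14] for exit problems. For Gaussian fields, mixing over the whole index set is efficient [1]. Chatterjee and Diaconis [6] characterized the number of runs required by one given proposal.

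Our bounds concern the estimate itself rather than its variance, and they hold for all proposals with a given amount of memory. They show that, for VC classes, "subexponential" cannot be replaced by any fixed bound $e^{o(n)}$, even if the critical set is unique and known. We first discuss the finite case. We then state the general results and apply them to the Smirnov statistic, the example of [17]. All proofs are in the Appendix.

## 2 Setting

### 2.1 Notations

Let $\Gamma$ be a family of measurable sets with VC dimension $V\ge1$, and let $X_1,\dots,X_n$ be i.i.d. with law $\mu$. For measurability, we assume that every member of $\Gamma$ is a pointwise limit of a sequence from a fixed countable subfamily. We write $N(C)=n\mu_n(C)$ for the number of points in $C$, and $d(C,C')=\mu(C\Delta C')$. We fix $\epsilon\in(0,1)$ and set
$$\Omega=\Big\{\sup_{C\in\Gamma}(\mu_n(C)-\mu(C))>\epsilon\Big\},\qquad \rho=\mu^{\otimes n}(\Omega),\qquad P^*=\mu^{\otimes n}(\,\cdot\mid\Omega).$$
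The rate of a set of measure $q$ is
$$h(q)=(q+\epsilon)\log\frac{q+\epsilon}{q}+(1-q-\epsilon)\log\frac{1-q-\epsilon}{1-q}.$$
This function is strictly convex on $(0,1-\epsilon]$, and we put $h=\infty$ elsewhere. The *critical sets* are the minimizers of $h(\mu(C))$ over $\Gamma$. **We assume throughout that there is a critical set, and that its measure $p$ satisfies $h(p)<h(1-\epsilon)$.** The condition $\epsilon<\min(p,1-p)$ of [17] implies this inequality, since then
$$h(p)\le\log\Big(1+\frac{\epsilon^2}{p(1-p)}\Big)<\log\frac1{1-\epsilon}.$$

One critical set deviates with probability of order
$$\rho_0=n^{-1/2}e^{-nh(p)}.$$
Positive constants $c,K$ depend only on $(\Gamma,\mu,\epsilon)$ and may change from line to line. All statements are for $n$ large enough, uniformly in the simulation parameters $w$ and $M$ below unless these are specified.

### 2.2 Basic definitions

**Definition 2.1 (sampler)** *A sampler with $w$ states draws an initial state $s_0\in\{1,\dots,w\}$ from some law. At step $i=1,\dots,n$ it draws the pair $(s_i,X_i)$ from a kernel $g_i(s_{i-1},s_i,x)\,\mu(dx)$. The kernels are arbitrary. We denote by $g$ the resulting density of $(X_1,\dots,X_n)$ with respect to $\mu^{\otimes n}$.*

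A mixture of $w$ i.i.d. laws has $w$ states. A dynamic scheme in the spirit of [8], steered by the time and the running counts of $j$ sets, has at most $(n+1)^j$ states.

**Definition 2.2 (estimator)** *A $(w,M)$-estimator $\hat\rho$ is the average of $\mathbb 1_\Omega/g$ over $M$ runs. Each run uses a sampler with $w$ states, which may depend on $\Gamma,\mu,\epsilon,n$ and on the earlier runs. The estimator succeeds if $\mathbf{Pr}\{\hat\rho\ge\rho/2\}\ge1/2$.*

The *twist* at a set $C$ of measure $q\in(0,1-\epsilon)$ has density $(q+\epsilon)/q$ on $C$ and $(1-q-\epsilon)/(1-q)$ elsewhere. The estimator (8) of [17] draws i.i.d. points from the twist at a critical set. We call it the *critical estimator*. It has $w=1$.

**Definition 2.3 (witness)** *A witness is a measurable map $\hat C:\Omega\to\Gamma$ with countable range such that $\mu_n(\hat C)-\mu(\hat C)\ge\epsilon$. We fix any witness and set*
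$$\kappa_n(m,r)=\sup_{C_1,\dots,C_m\in\Gamma}P^*\Big\{\min_j d(\hat C,C_j)\le r\Big\}.$$

**Definition 2.4 (regular family)** *A bracket of size $\delta$ is a collection $\{C:B^-\subset C\subset B^+\}$ with $\mu(B^+\setminus B^-)\le\delta$. The family $\Gamma$ is $D$-regular if for each $\eta>0$ there is $K_\eta$ such that, for $0<\delta\le r$, the members of any ball of radius $r$ whose measure lies in $[\eta,1-\eta]$ are covered by $K_\eta(r/\delta)^D$ brackets of size $\delta$.*

Under the uniform law, a grid on the endpoints shows that the sets $[0,x]$ are $1$-regular and that the boxes of $[0,1]^k$ are $2k$-regular.

## 3 Heuristics - The Finite Case

This section is only a guide to the results. If $\Gamma$ is finite, the rates of the non-critical sets are separated from $h(p)$. The witness is then critical with overwhelming probability, and twisting at the critical sets works with polynomially many runs.

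In an infinite family, the witness is typically only *close* to a critical set. Twists at two sets at distance $r$ produce samples at Kullback-Leibler divergence of order $nr$. By the principle of [6], $M$ runs of one twist should therefore account only for the witnesses within distance about $(\log M)/n$. For the Smirnov statistic the witness fluctuates at scale $n^{-1/2}$, so most of $\rho$ is missed.

A sampler that changes its law while drawing might hope to follow the witness. We shall see that it gains little: each state is worth about one ball.

## 4 Lower Bounds on Simulation - Main Results

The first result relates the cost of simulation to the concentration of the witness, for every VC class.

**Theorem 4.1** *(a) Every $(w,M)$-estimator satisfies, for all $u>0$,*
$$\mathbf{Pr}\{\hat\rho\ge u\rho\}\le\frac1n+\frac1u\left[\kappa_n\Big(4w,\frac{K\log(4w)\log(nM)}{n}\Big)+\frac{2}{n^V}\right].$$
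*(b) If $M\ge n^K$, some mixture of at most $w$ i.i.d. laws gives*
$$\mathbb E\Big|\frac{\hat\rho}{\rho}-1\Big|\le2\left[1-\kappa_n\Big(w,\frac{\log M}{Kn}\Big)\right]+\frac K{\sqrt n}.$$

For regular families we obtain a ceiling on the output that does not involve the true value $\rho$.

**Theorem 4.2** *If $\Gamma$ is $D$-regular, every $(w,M)$-estimator satisfies, for all $u>0$,*
$$\mathbf{Pr}\big\{\hat\rho\ge u\,w\,(\log nM)^D\rho_0\big\}\le\frac1n+\frac Ku.$$

The protocol of [17] plots $\log\hat\rho+nh(p)$ against $\log(n\epsilon^2)$, and reports the slope plus one as the effective dimension.

**Corollary 4.3** *Let $\Gamma$ be $D$-regular, $M\ge n$ and $\log M=n^{o(1)}$. The critical estimator satisfies*
$$\frac{\log\hat\rho+nh(p)}{\log(n\epsilon^2)}\longrightarrow-\frac12\quad\text{in probability.}$$

The limiting reading is thus $1/2$, as it would be for a family with one member. Restricting the simulated event to a neighbourhood of the critical set, as in [17], can only lower the estimate. Adding such estimates over a bounded number of critical sets does not lift the ceiling either.

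We now identify the worst case in dimension $V$.

**Theorem 4.4** *(a) For every $\Gamma$, if $\log M\ge K(nw^{-1/V}+\log n)$, some mixture of at most $w$ i.i.d. laws gives $\mathbb E|\hat\rho/\rho-1|\le K/\sqrt n$.*

*In (b) and (c), let $V\ge1$ and $0<\epsilon<\min(p,1-p)$ be given, and let $\mu$ be uniform on $[0,1]$.*

*(b) There is a family of VC dimension $V$, whose sets all have measure $p$, for which every successful $(w,M)$-estimator has*
$$\log(nM)\ge c\,n\,w^{-1/V}.$$

*(c) For every positive sequence $\omega_n\to\infty$, there is a $d$-compact family of VC dimension $V$ with exactly one critical set, of measure $p$, for which every successful $(w,M)$-estimator has*
$$\log(nM)\ge n\,w^{-1/V}/\omega_n.$$

In the worst case, a polynomial number of runs therefore requires order $(n/\log n)^V$ states, and this order suffices. Taking $\omega_n=\log(n+1)$ in (c), no scheme steered by fewer than $V$ counts succeeds with polynomially many runs.

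**Remark 4.5** *The factor $\omega_n$ cannot be removed from (c). For a compact family with one critical set, inequality (5) below gives $\kappa_n(1,r)\to1$ for each $r>0$. By Theorem 4.1(b), one state and $e^{o(n)}$ runs then suffice. This is the analogue of the result of [3].*

## 5 Application - The Smirnov Statistic

Let $\mu$ be uniform on $[0,1]$ and $\Gamma=\{[0,x]:0\le x\le1\}$. The only critical set is $[0,p]$, where $h'(p)=0$. Put
$$a=\frac{p+\epsilon}p,\qquad b=\frac{1-p-\epsilon}{1-p},\qquad \sigma^2=\frac1{h''(p)},$$
$$\psi(\xi,z)=\xi\log\frac \xi z-\xi+z,\qquad \chi=\min_{z>0}\max\{\psi(a,z),\psi(b,z)\}.$$
The number $\chi$ is the capacity of the Poisson channel with intensities in $[b,a]$ (see [7]). Let $\Phi$ be the standard normal distribution function.

**Theorem 5.1** *(a) Every successful $(w,M)$-estimator has $w\log(nM)\ge c\sqrt n$. Some mixture of at most $w$ i.i.d. laws succeeds if $\log M\ge K(\sqrt n/w+\log n)$.*

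*In (b) and (c), suppose that $(\log M)/\sqrt n\to t\in(0,\infty)$.*

*(b) The critical estimator satisfies*
$$\frac{\hat\rho}\rho\longrightarrow\Phi\Big(\frac t{\sigma\psi(a,b)}\Big)-\Phi\Big(\frac{-t}{\sigma\psi(b,a)}\Big)\quad\text{in probability.}$$

*(c) Fix $w$, allow only mixtures of $w$ i.i.d. laws as samplers, and set*
$$u_*=2\Phi\Big(\frac{wt}{2\sigma\chi}\Big)-1.$$
*If $u<u_*$, some such estimator has $\mathbf{Pr}\{\hat\rho\ge u\rho\}\to1$. If $u>u_*$, all of them have $\limsup\mathbf{Pr}\{\hat\rho\ge u\rho\}\le u_*/u<1$.*

The laws used to approach $u_*$ have densities with three values, so they are not twists. As $\epsilon\to0$, both $\psi(a,b)$ and $\psi(b,a)$ are equivalent to $8\epsilon^2$, while $\chi\sim2\epsilon^2$. For small $\epsilon$, the best single law thus needs about half the value of $\log M$ that the critical twist needs.

**Remark 5.2** *The variance reduction by $e^{-nh(p)}$ stated in [17] fails in this example, even on the logarithmic scale, by the mechanism of [10]. Let $\nu_x$ be the twist at $[0,x]$ and $F_x$ the density of $\nu_x^{\otimes n}$. One run has second moment $\int_\Omega(F_xF_p)^{-1}d\nu_x^{\otimes n}$. We have $\nu_x^{\otimes n}(\Omega)\ge1/2-o(1)$, and $n^{-1}\log(F_xF_p)\to2h(x)-\mathrm{KL}(\nu_x\|\nu_p)$ under $\nu_x^{\otimes n}$. For $x\ne p$ near $p$ this limit is below $2h(p)$, because the divergence is of order $|x-p|$ while $h(x)-h(p)$ is quadratic.*

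## 6 Conclusions and Open Questions

For a fixed deviation and large $n$, we have shown the following.

- Knowing all the critical sets does not make the polynomial factor accessible by twisting at them.
- In the worst case, no sampler with $w$ states improves the order of $\log(nM)$ achieved by mixtures of $w$ i.i.d. laws.
- On regular families, the critical estimator with between $n$ and polynomially many runs measures the exponent of a single set.

These statements are asymptotic, and they do not assess the finite-sample figures of [17]. They also do not cover estimators outside Definition 2.2, such as multilevel splitting. We do not know whether the factor $\log(4w)$ in Theorem 4.1 is needed, or whether the constant in Theorem 5.1(c) is optimal among all samplers with $w$ states.

## Appendix - Proofs

We use two standard facts. By Haussler's theorem [11], for $0<r\le1$, at most $e(V+1)(2e/r)^V$ members of $\Gamma$ are at mutual distances greater than $r$. By Stirling's formula, for $q$ in a compact subset of $(0,1-\epsilon)$ and integers $k=n(q+\epsilon)+O(1)$,
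$$\mathbf{Pr}\{\mathrm{Bin}(n,q)=k\}\asymp\mathbf{Pr}\{\mathrm{Bin}(n,q)\ge k\}\asymp n^{-1/2}e^{-nh(q)}.\tag1$$
In particular $\rho\ge c\rho_0$.

### A.1 Truncation

For a sampler with density $g$, set $\varphi_g(T)=P^*\{\rho gT\ge1\}$. The next lemma is the truncation argument of [6].

**Lemma A.1** *(a) $\mathbf{Pr}\{\hat\rho\ge u\rho\}\le1/n+u^{-1}\sup_g\varphi_g(nM)$, where the supremum is over the samplers allowed.*

*(b) If all runs use the same $g$, then $\hat\rho/\rho\ge\varphi_g(M/n)-o_P(1)$ and*
$$\mathbb E|\hat\rho/\rho-1|\le2(1-\varphi_g(M/n))+n^{-1/2}.$$
*If moreover $\varphi_g(M/n)$ and $\varphi_g(nM)$ have a common limit, then $\hat\rho/\rho$ tends to it in probability.*

*Proof.* The ratio $\hat\rho/\rho$ is an average of terms $Z=\mathbb 1_\Omega/(\rho g)$. Given the earlier runs, $\mathbb EZ\le1$ and $\mathbb E[Z;Z\le T]=\varphi_g(T)$. With probability at least $1-1/n$, no term exceeds $nM$. Markov's inequality for the truncated average gives (a).

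In (b), the average of the terms $Z\mathbb 1\{Z\le M/n\}$ has mean $\varphi_g(M/n)$ and variance at most $1/n$. The remainder is nonnegative, with mean at most $1-\varphi_g(M/n)$. The part of it coming from $M/n<Z\le nM$ has mean $\varphi_g(nM)-\varphi_g(M/n)$. The three claims follow. ∎

### A.2 Comparing $P^*$ with twisted laws

Choose $I=[q_-,q_+]\subset(0,1-\epsilon)$ with $q_-<p<q_+$ and $h(q_\pm)>h(p)$. Convexity gives $h'(q_-)<0<h'(q_+)$. For $C\in\Gamma$ of measure $q$, let $\bar q$ be the point of $I$ nearest to $q$, and put
$$\bar h(C)=h(\bar q),\qquad\theta_C=\log\frac{(\bar q+\epsilon)(1-\bar q)}{\bar q(1-\bar q-\epsilon)},\qquad f_C=\frac{e^{\theta_C\mathbb 1_C}}{1-q+qe^{\theta_C}}.$$
Then $\bar h(C)\ge h(p)$, and $0<\theta_C\le\Theta$ for a constant $\Theta$. When $q\in I$, the density $f_C$ is the twist at $C$. Write $F_C=\prod_if_C(X_i)$, and $\mathbb E_C$ for expectation under $F_C\,\mu^{\otimes n}$.

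The function $x\mapsto\theta_C(x+\epsilon)-\log(1-x+xe^{\theta_C})$ is convex, with value $h(\bar q)$ and slope $h'(\bar q)$ at $\bar q$. Since $h'(\bar q)(q-\bar q)\ge0$, its value at $q$ is at least $h(\bar q)$. Hence $F_{\hat C}\ge e^{n\bar h(\hat C)}$ on $\Omega$. Also, $\bar h(C)$ and $\theta_C$ are Lipschitz in $q$, so
$$|\log f_C-\log f_{C'}|\le\Theta\mathbb 1_{C\Delta C'}+Kd(C,C').\tag2$$

Let $\mathcal N\subset\Gamma$ be a maximal family with mutual distances greater than $1/n$. Then $|\mathcal N|\le Kn^V$. Let $\hat\gamma$ be a member of $\mathcal N$ nearest to $\hat C$. For $\gamma\in\mathcal N$, let $R_\gamma$ be the supremum of $N(C\Delta\gamma)$ over $C=\gamma$ and all $C$ in the range of $\hat C$ with $d(C,\gamma)\le1/n$. By (2),
$$F_{\hat\gamma}\ge c\exp\{n\bar h(\hat\gamma)-\Theta R_{\hat\gamma}\}\quad\text{on }\Omega.\tag3$$

We claim that
$$\mathbb E_\gamma e^{2\Theta R_\gamma}\le Kn^V.\tag4$$
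We use a symmetrization with a negative offset, in the manner of [12]. Put $v=2\Theta$, and fix an integer $L\ge1$ with $e^{2v}-1\le v(L+1)$. Draw $n$ rows of $L+1$ independent points with density $f_\gamma$, and choose $X_i$ uniformly from row $i$. Let $N'$ count the points not chosen.

Each set $B=C\Delta\gamma$ in the supremum has $\mathbb EN'(B)\le Le^\Theta$. Since $N'$ is independent of the chosen points, Jensen's inequality gives
$$\mathbb E_\gamma e^{vR_\gamma}\le K\,\mathbb E\sup_Be^{v(N(B)-N'(B))}.$$
Condition on the array. By Sauer's lemma, the sets $B$ have at most $Kn^V$ traces on it. For a fixed trace, the expectation is a product over the rows, and a row with $k$ points in $B$ contributes
$$e^{-vk}\Big(1+\frac{k(e^{2v}-1)}{L+1}\Big)\le e^{-vk}(1+vk)\le1.$$
Summing over traces proves (4). Together with (3), it yields
$$\mu^{\otimes n}(\Omega\cap\{\hat\gamma=\gamma\})\le Kn^Ve^{-n\bar h(\gamma)}.\tag5$$

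**Lemma A.2** *There is an event $G\subset\{\mu(\hat\gamma)\in I\}$ with $P^*(G)\ge1-n^{-V}$ such that the following holds with $K_0=7V+5$. For every density $g$, every $\mathcal A\subset\mathcal N$, $T>0$ and $0<\lambda\le1$,*
$$P^*\{G,\ \hat\gamma\in\mathcal A,\ \rho gT\ge1\}\le n^{K_0}T^{\lambda}\max_{\gamma\in\mathcal A}\mathbb E_\gamma(g/F_\gamma)^\lambda,\tag6$$
$$P^*\{G,\ \hat\gamma\in\mathcal A,\ \rho gT<1\}\le n^{K_0}T^{-\lambda}\max_{\gamma\in\mathcal A}\mathbb E_\gamma(F_\gamma/g)^\lambda.\tag7$$

*Proof.* Put $W=\rho F_{\hat\gamma}$, so that $P^*$ has density $F_{\hat\gamma}/W$ on $\Omega$. Then $\mathbb E^*W\le|\mathcal N|$. By (3) we have $W\ge cn^{-1/2}e^{-\Theta R_{\hat\gamma}}$, so
$$\mathbb E^*W^{-1}\le Kn\sum_{\gamma\in\mathcal N}\mathbb E_\gamma e^{2\Theta R_\gamma}\le Kn^{2V+1}.$$
Let $G$ be the event that $\mu(\hat\gamma)\in I$ and $n^{-3V-2}\le W\le n^{3V+2}$. The first condition fails with exponentially small $P^*$-probability, by (5). The second fails with probability at most $Kn^{-V-1}$, by Markov's inequality.

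For (6), bound the indicator of $\{\rho gT\ge1\}$ by $(WTg/F_{\hat\gamma})^\lambda$. For (7), use the inverse of this quantity. Multiply by the density $F_{\hat\gamma}/W$, bound the resulting power of $W$ by $n^{6V+4}$ on $G$, and sum over the values of $\hat\gamma$. ∎

### A.3 What a sampler with $w$ states can imitate

The next lemma is the main step. Cutting a computation into blocks at its memory states is a standard device in time-space lower bounds [5]. Here we combine it with a Bessel inequality.

**Lemma A.3** *Let $f_1,\dots,f_{4w}$ be probability densities, and let $1\le\ell\le n$ be an integer such that*
$$\sum_{j'=1}^{4w}\Big(\int\sqrt{f_jf_{j'}}\,d\mu\Big)^{\ell}\le2\quad\text{for all }j.\tag8$$
*For every sampler $g$ with $w$ states, there is $j$ such that*
$$\int\sqrt{g\,f_j^{\otimes n}}\,d\mu^{\otimes n}\le2^{-\lfloor n/\ell\rfloor/2}.$$

*Proof.* We may force the last state to be $1$, since this does not change $g$. Cut the $n$ steps into $k=\lfloor n/\ell\rfloor$ consecutive blocks of lengths $\ell_m\ge\ell$. Then
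$$g(x)=\sum_{s_0,\dots,s_{k-1}}\pi(s_0)\prod_{m=1}^kG_m(s_{m-1},s_m,x^{(m)}),\qquad s_k=1.$$
Here $\pi$ is the initial law, $x^{(m)}$ is the $m$-th block of points, and $\sum_{s'}\int G_m(s,s',\cdot)=1$ for each $s$. Define $w\times w$ matrices by
$$A_{m,j}(s,s')=\Big\langle\sqrt{G_m(s,s',\cdot)},\sqrt{f_j^{\otimes\ell_m}}\Big\rangle_{L^2(\mu^{\otimes\ell_m})}.$$
The square root is subadditive, and the vector $\sqrt\pi$ has Euclidean norm one. With $\|\cdot\|$ the Frobenius norm, we get
$$\int\sqrt{g\,f_j^{\otimes n}}\le\sqrt\pi^{\,\top}A_{1,j}\cdots A_{k,j}\,e_1\le\prod_{m=1}^k\|A_{m,j}\|.$$

By (8), the Gram matrix of the functions $\sqrt{f_j^{\otimes\ell_m}}$ has row sums at most $2$, hence operator norm at most $2$. Therefore
$$\sum_{j=1}^{4w}\|A_{m,j}\|^2\le2\sum_{s,s'}\int G_m(s,s',\cdot)=2w.$$
Averaging over $m$ and $j$, we find $j$ with $k^{-1}\sum_m\|A_{m,j}\|^2\le1/2$. The arithmetic-geometric mean inequality concludes the proof. ∎

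### A.4 Proofs of Theorems 4.1 and 4.2 and Corollary 4.3

*Theorem 4.1(a).* Fix a sampler $g$ with $w$ states, put $K_1=K_0+V+1$, and let
$$\mathcal B=\Big\{\gamma\in\mathcal N:\ \mu(\gamma)\in I,\ \int\sqrt{gF_\gamma}>(nM)^{-K_1}\Big\}.$$
Apply (6) with $\lambda=1/2$ to the other members of $\mathcal N$ with measure in $I$. This gives
$$\varphi_g(nM)\le P^*\{\hat\gamma\in\mathcal B\}+2n^{-V}.\tag9$$

Put $k_0=\lceil2K_1\log_2(nM)\rceil$. If $k_0>n$, one ball of radius $K\log(nM)/n$ covers $\Gamma$. Otherwise let $\ell=\lfloor n/k_0\rfloor\ge n/(2k_0)$. By Lemma A.3, no $4w$ members of $\mathcal B$ satisfy (8).

For $\gamma\in\mathcal B$, the density $f_\gamma$ is at least $1+\epsilon$ on $\gamma$ and at most $1-\epsilon$ elsewhere. So for $\gamma,\gamma'\in\mathcal B$,
$$\int\sqrt{f_\gamma f_{\gamma'}}=1-\frac12\int\big(\sqrt{f_\gamma}-\sqrt{f_{\gamma'}}\big)^2\le e^{-\epsilon^2d(\gamma,\gamma')/2}.$$
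Thus (8) would hold for any $4w$ members at mutual distances greater than $r=2\log(4w)/(\epsilon^2\ell)$. It follows that $4w$ balls of radius $r$ cover $\mathcal B$. Hence $P^*\{\hat\gamma\in\mathcal B\}\le\kappa_n(4w,r+1/n)$, and Lemma A.1(a) applies. ∎

*Theorem 4.1(b).* Put $r=(\log M)/(Kn)$, and choose centres that attain $\kappa_n(w,r)$ to within $1/n$. Replace them by nearest members $\gamma_j$ of $\mathcal N$, remove repetitions, and let $g$ be the average of the $F_{\gamma_j}$. By (2),
$$\int\frac{f_\gamma^2}{f_{\gamma_j}}=1+\int\frac{(f_\gamma-f_{\gamma_j})^2}{f_{\gamma_j}}\le e^{K_2d(\gamma,\gamma_j)}$$
for a constant $K_2$. If $\gamma$ is within $r+2/n$ of some $\gamma_j$, then $\mathbb E_\gamma(F_\gamma/g)\le|\mathcal N|e^{K_2(nr+2)}$. For these $\gamma$, the right side of (7) with $\lambda=1$ and $T=M/n$ is at most $1/n$, provided $K$ is large and $M\ge n^K$. So $\varphi_g(M/n)\ge\kappa_n(w,r)-3/n$, and Lemma A.1(b) applies. ∎

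*Theorem 4.2.* We return to the set $\mathcal B$ above. Among its members at mutual distances greater than $r$, at most $K(i+1)^D$ lie in a ball of radius $(i+1)r$, because a bracket of size $r$ holds at most one of them. The sums in (8) are then at most
$$1+\sum_{i\ge1}K(i+1)^De^{-\epsilon^2\ell ri/2}.$$
This is at most $2$ when $\ell r$ is a large constant. So $4w$ balls of radius $K\log(nM)/n$ cover $\mathcal B$. Using brackets of size $1/n$, we obtain
$$|\mathcal B|\le Kw(\log nM)^D.$$

Now let $\gamma\in\mathcal N$ have measure in $I$. A bounded number of brackets of size $1/n$ cover the sets within $1/n$ of $\gamma$. These sets therefore all lie in one set $U$ with $\mu(U)=\mu(\gamma)+O(1/n)$. If $\hat\gamma=\gamma$, then $N(U)\ge n(\mu(\gamma)+\epsilon)-1$. By (1),
$$\rho\,P^*\{\hat\gamma=\gamma\}\le K\rho_0.$$
Summing over $\gamma$ and using $P^*(G)\ge1/2$ gives $\rho\le Kn^V\rho_0$. Inequality (9) now yields $\rho\,\varphi_g(nM)\le Kw(\log nM)^D\rho_0$, and Lemma A.1(a) applies. ∎

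*Corollary 4.3.* Theorem 4.2 with $u=\log n$ gives $\hat\rho\le n^{o(1)}\rho_0$ with probability tending to one. Conversely, let $C_0$ be the critical set used, and let $A=\{N(C_0)=\lfloor n(p+\epsilon)\rfloor+1\}\subset\Omega$. The weight is constant on $A$, and each run hits $A$ with probability at least $c/\sqrt n$. Since $M\ge n$, the number of hits is at least half its mean with probability tending to one. In that case $\hat\rho\ge\mu^{\otimes n}(A)/2\ge c\rho_0$. ∎

### A.5 Proof of Theorem 4.4

By Haussler's theorem, $w$ balls of radius $Kw^{-1/V}$ cover $\Gamma$. So (a) follows from Theorem 4.1(b).

*The families.* Put $\tau=\min(p,1-p)/(2V)$. Let $s=1$ if $h'(p)>0$, and $s=-1$ otherwise. Let $\zeta$ be nondecreasing and $\frac12$-Lipschitz on $[0,\tau]$, with $\zeta(0)=0$. The family consists of the sets
$$C_x=\bigcup_{i=1}^V\Big(\frac{i-1}V+x_i,\ \frac{i-1+p}V+x_i+s\zeta(x_i)\Big],\qquad x\in[0,\tau]^V.$$
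The $i$-th interval stays in the cell $((i-1)/V,i/V]$. Its two endpoints increase with $x_i$ and have disjoint ranges. Within one cell the sets $C_x\Delta C_0$ therefore form a chain, so no two points of a cell are shattered. One suitable point from each cell gives a shattered set, and the VC dimension is exactly $V$.

We have $d(C_x,C_{x'})\asymp\|x-x'\|_1$, and a parameter cube of side $\delta$ lies in a bracket of size $3V\delta$. The family is thus compact and $V$-regular. Moreover $\mu(C_x)=p+s\sum_i\zeta(x_i)$, so $C_0$ is critical by the choice of $s$.

For (b), take $\zeta=0$ and $\tau_n=\tau$. For (c), take
$$\tau_n=\sup_{j\ge n}\omega_j^{-1/2},\qquad\zeta(y)=\sum_{j\ge1}2^{-j-1}(y-\tau_j)_+.$$
Then $\zeta(y)>0$ for $y>0$, so $C_0$ is the only critical set, by strict convexity of $h$. In both cases $\tau_n\le\tau$ and $\zeta(\tau_n)\le1/n$ for large $n$.

*A lower bound on $\rho$.* We use the second moment method. Let $x$ range over the grid $(\mathbb Z/n)^V\cap[0,\tau_n]^V$, which has at least $(n\tau_n)^V$ points. On this grid $|\mu(C_x)-p|\le V/n$. Put $k=\lfloor n(p+\epsilon)\rfloor+V+1$ and $A_x=\{N(C_x)=k\}$. Then $A_x\subset\Omega$, and $\mathbf{Pr}(A_x)\ge c\rho_0$ by (1).

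Given $A_x$, the counts $U=N(C_{x'}\setminus C_x)$ and $U'=N(C_x\setminus C_{x'})$ are independent binomials, with
$$\mathbb EU\le(1-\epsilon)n\mu(C_{x'}\setminus C_x),\qquad\mathbb EU'\ge(1+\epsilon)n\mu(C_x\setminus C_{x'}).$$
Both measures equal $d(C_x,C_{x'})/2+O(1/n)$. The event $A_{x'}$ requires $U=U'$, so
$$\mathbf{Pr}(A_{x'}\mid A_x)\le\mathbb E(1+\epsilon)^{U-U'}\le\exp\Big\{\epsilon\,\mathbb EU-\frac\epsilon{1+\epsilon}\mathbb EU'\Big\}\le Ke^{-\epsilon^2nd(C_x,C_{x'})/2}.$$
The sum of the right side over the grid points $x'$ is bounded. By the Cauchy-Schwarz inequality,
$$\rho\ge\frac{(\sum_x\mathbf{Pr}(A_x))^2}{\sum_{x,x'}\mathbf{Pr}(A_x\cap A_{x'})}\ge c(n\tau_n)^V\rho_0.$$

*Conclusion.* By Theorem 4.2, success forces $\rho\le Kw(\log nM)^V\rho_0$. Hence $\log(nM)\ge cn\tau_nw^{-1/V}$. This proves (b). It also proves (c), since $c\tau_n\ge1/\omega_n$ for large $n$. ∎

### A.6 Proof of Theorem 5.1

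*The witness.* Take $\hat C=[0,\hat x]$, where $\hat x$ is the largest $x$ with $\mu_n([0,x])\ge x+\epsilon$. Equality holds at $\hat x$, so $\hat x$ is one of the points $x_k=k/n-\epsilon$.

The ballot theorem [15] states that if $m<nL$ independent points are uniform on $(0,L]$, then with probability $1-m/(nL)$ every interval $(0,y]$ holds fewer than $ny$ of them. Applying it to the right of $x_k$ gives the terms of the Birnbaum-Tingey formula [4]:
$$\rho\,P^*\{\hat x=x_k\}=\frac{\epsilon}{1-x_k}\,\mathbf{Pr}\{\mathrm{Bin}(n,x_k)=k\},\qquad n\epsilon<k\le n.$$
Each term is at most $e^{-nh(x_k)}$. Near $p$, it is uniformly equivalent to $n^{-1/2}e^{-nh(x_k)}$ times a positive continuous function of $x_k$. Laplace's method then gives $\rho\asymp e^{-nh(p)}=\sqrt n\,\rho_0$, and $\sqrt n(\hat x-p)\Rightarrow\mathrm N(0,\sigma^2)$ under $P^*$. The variable $\hat y=\sqrt n(\mu(\hat\gamma)-p)$ has the same limit.

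*Part (a).* The lower bound is Theorem 4.2 with $D=1$. For the upper bound, $\kappa_n(w,r)\ge0.9$ as soon as $wr\ge K/\sqrt n$. Theorem 4.1(b) then gives $\mathbb E|\hat\rho/\rho-1|\le1/4$, which implies success.

*A moment formula.* For $0<|\lambda|<1$, put
$$\psi_\lambda(\xi,z)=\lambda^{-1}\big((1-\lambda)\xi+\lambda z-\xi^{1-\lambda}z^\lambda\big)\ge0.$$
On compact subsets of $(0,\infty)^2$, this is $O((\xi-z)^2)$, and it tends uniformly to $\psi$ as $\lambda\to0$. For any density $v$, assumed positive if $\lambda<0$,
$$\mathbb E_\gamma\big(v^{\otimes n}/F_\gamma\big)^\lambda=\Big(1-\lambda\int\psi_\lambda(f_\gamma,v)\Big)^n\le\exp\Big\{-\lambda n\int\psi_\lambda(f_\gamma,v)\Big\}.\tag{10}$$

Write $f_y$ for the twist at $[0,p+y/\sqrt n]$. We work in a fixed window $|y|\le B$, and let $B\to\infty$ after $n\to\infty$. In the window, the two values of $f_y$ are $a+O(n^{-1/2})$ and $b+O(n^{-1/2})$.

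*Part (b).* Here $g=f_0^{\otimes n}$, and uniformly in the window
$$n\int\psi_\lambda(f_y,f_0)=\sqrt n\,\big(y_+\psi_\lambda(a,b)+y_-\psi_\lambda(b,a)\big)+O(1).$$
Put $\Lambda(y)=y_+\psi(a,b)+y_-\psi(b,a)$. Let $T$ be $nM$ or $M/n$, and fix $\eta>0$. Take $\lambda>0$ small, and insert (10) with $\lambda$ into (6) and with $-\lambda$ into (7). Within the window, both events
$$\{\rho gT\ge1,\ \Lambda(\hat y)\ge t+\eta\}\quad\text{and}\quad\{\rho gT<1,\ \Lambda(\hat y)\le t-\eta\}$$
then have $P^*$-probability tending to zero. Hence $\varphi_g(T)$ tends to the $\mathrm N(0,\sigma^2)$-measure of $\{\Lambda\le t\}$. This is the stated limit, and Lemma A.1(b) applies.

*Part (c), construction.* The minimum defining $\chi$ is attained at the point $z_*\in(b,a)$ where $\psi(a,z_*)=\psi(b,z_*)=\chi$. Fix $0<L<t/\chi$, and divide $[-wL/2,wL/2]$ into $w$ intervals of length $L$. Map them into $[0,1]$ by $y\mapsto p+y/\sqrt n$. Let $v_j$ be the density proportional to $a$ on the left of the $j$-th image, to $z_*$ on it, and to $b$ on its right. The normalizing constant is $1+O(n^{-1/2})$, since $ap+b(1-p)=1$.

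For $y$ in the $j$-th interval,
$$n\int\psi_{-\lambda}(f_y,v_j)\le\sqrt n\,L\max\{\psi_{-\lambda}(a,z_*),\psi_{-\lambda}(b,z_*)\}+O(1).$$
For small $\lambda,\eta>0$, this is below $(t-\eta)\sqrt n$. Let $g$ be the average of the $v_j^{\otimes n}$. By (7) and (10),
$$\liminf\varphi_g(M/n)\ge2\Phi\Big(\frac{wL}{2\sigma}\Big)-1.$$
The right side exceeds $u$ when $L$ is close to $t/\chi$, and Lemma A.1(b) applies.

*Part (c), optimality.* Write $z_*=\alpha a+(1-\alpha)b$. The function $z\mapsto\alpha\psi(a,z)+(1-\alpha)\psi(b,z)$ has derivative $1-z_*/z$, so its minimum is $\chi$. For $0<\lambda<1$, put
$$\chi_\lambda=\inf_{z\ge0}\big[\alpha\psi_\lambda(a,z)+(1-\alpha)\psi_\lambda(b,z)\big].$$
The function $\psi_\lambda(\xi,\cdot)$ decreases up to $\xi$ and increases afterwards, so the infimum is attained in $[b,a]$. It is therefore continuous in $(a,b)$, and $\chi_\lambda\to\chi$ as $\lambda\to0$.

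Let $y<y'$ lie in the window, and let $v$ be any density. Integrating only between the jumps of $f_y$ and $f_{y'}$, we get
$$\alpha\int\psi_\lambda(f_{y'},v)+(1-\alpha)\int\psi_\lambda(f_y,v)\ge\frac{y'-y}{\sqrt n}(\chi_\lambda-o(1)),$$
uniformly in $v$. Fix $L>t/\chi$, and take $\lambda,\eta>0$ small. Then the points $y$ of the window with $n\int\psi_\lambda(f_y,v)\le(t+\eta)\sqrt n$ lie in one interval of length $L$.

If $g$ is a mixture of $v_1^{\otimes n},\dots,v_w^{\otimes n}$, then $g^\lambda\le\sum_j(v_j^{\otimes n})^\lambda$. By (6) and (10), the values of $\hat y$ in the window but outside the $w$ corresponding intervals contribute $o(1)$ to $\varphi_g(nM)$.

The distribution function of $\hat y$ converges uniformly to that of $\mathrm N(0,\sigma^2)$. Among sets of length at most $wL$, the centred interval has the largest Gaussian measure. Letting $B\to\infty$, we obtain
$$\limsup_n\ \sup_g\varphi_g(nM)\le2\Phi\Big(\frac{wL}{2\sigma}\Big)-1.$$
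Letting $L\downarrow t/\chi$ and applying Lemma A.1(a) completes the proof. ∎
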